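# Stability of the optimal twisted particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the accuracy of a particle approximation of a marginal likelihood depends on the law from which the particles are drawn. Whiteley and Lee proved that, within a class of uniformly mixing transition kernels, essentially only one has variance growth rate zero. Under their hypotheses on the model, we prove a quantitative form of this theorem for all kernels for which the importance weights are defined. The growth rate is bounded below and above by one-step Rényi divergences from the optimal kernel, with orders and constants independent of the number of particles. The lower bound holds for every order less than $3/2$ and fails at $3/2$. The order in the upper bound must depend on the model. Near the optimum, the growth rate equals the divergence of order two up to a cubic remainder. As an application, the best growth rate attainable with $N$ conditionally independent particles is of order $N^{-2}$.

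## 1. Introduction

Consider a hidden Markov model whose signal takes values in $(\mathsf X,\mathcal X)$, with initial law $\mu_0$ and transition kernel $f$, and whose observations take values in $\mathsf Y$, with positive density $g(x,\cdot)$. Let $\Omega=\mathsf Y^{\mathbb Z}$ and let $\theta$ be the shift on $\Omega$. Given a data sequence $\omega$, we wish to approximate the marginal likelihood
$$
Z_n^\omega=\int\mu_0(dx_0)\prod_{p=0}^{n-1}g(x_p,\omega(p))\,f(x_p,dx_{p+1}).
$$

The bootstrap particle filter [10] simulates a Markov chain on $\mathsf X^N$, with $\zeta_0\sim\mu_0^{\otimes N}$ and $\zeta_{p+1}\sim\mathbf M^{\theta^p\omega}(\zeta_p,\cdot)$, where $\mathbf M^\omega$ resamples the particles and moves them by $f$. One may instead use any family of Markov kernels $\widetilde{\mathbf M}$ such that $\mathbf M^\omega(x,\cdot)\ll\widetilde{\mathbf M}^\omega(x,\cdot)$ for all $\omega,x$. We call such a family *admissible* and write $\widetilde{\mathsf E}$ for the corresponding expectation. With $\mathbf G^\omega(x)=N^{-1}\sum_i g(x^i,\omega(0))$, the estimator
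$$
\widetilde Z_n=\prod_{p=0}^{n-1}\mathbf G^{\theta^p\omega}(\zeta_p)\,
\frac{d\mathbf M^{\theta^p\omega}(\zeta_p,\cdot)}{d\widetilde{\mathbf M}^{\theta^p\omega}(\zeta_p,\cdot)}(\zeta_{p+1})
\tag{1.1}
$$
is unbiased. Its relative second moment and variance growth rates are
$$
\mathcal V_n^\omega=\frac{\widetilde{\mathsf E}[\widetilde Z_n^2]}{\widetilde{\mathsf E}[\widetilde Z_n]^2},\qquad
\underline\Upsilon_N=\liminf_{n\to\infty}\frac{\log\mathcal V_n^\omega}{n},\qquad
\overline\Upsilon_N=\limsup_{n\to\infty}\frac{\log\mathcal V_n^\omega}{n}.
$$
We write $\Upsilon_N$ when the two rates agree.

Whiteley and Lee [20] considered strongly mixing models, stationary ergodic data, and a class $\mathbb M$ of uniformly mixing kernels. Their Theorem 1 says that a member of $\mathbb M$ has $\Upsilon_N=0$ if and only if it agrees almost everywhere with a particular eigenfunction transform $\mathbf H$ of $\mathbf M$. It extends an argument of Bucklew, Ney and Sadowsky [4]. For the special kernels called twisted particle filters they also gave an upper bound on $\Upsilon_N$, extending the one which follows from [5] for the bootstrap filter. Later work treats other resampling schemes and zero-variance twisting on a finite horizon [2], the construction of twisting functions [11, 12], and blockwise twisting [16].

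Since $\mathbf H$ is rarely available, one needs to know what happens away from it. Must a kernel with a small growth rate be close to $\mathbf H$? Does closeness over one step give a small growth rate? Do the answers deteriorate with $N$? To our knowledge these questions have not been answered for general kernels.

*Two-sided bounds.* Let $\mathcal D_\alpha$ be the Rényi divergence of order $\alpha$ between one step of $\mathbf H$ and one step of $\widetilde{\mathbf M}$, both started from the equilibrium of $\mathbf H$, averaged over the data. Our first main result (Theorem 1) gives
$$
c_\alpha\mathcal D_\alpha\le\underline\Upsilon_N\le\overline\Upsilon_N\le\mathcal D_{\bar\alpha},\qquad 1\le\alpha<3/2,
\tag{1.2}
$$
where $c_\alpha>0$ and $\bar\alpha<\infty$ depend neither on $N$ nor on $\widetilde{\mathbf M}$. No mixing or boundedness is required of $\widetilde{\mathbf M}$, although outside $\mathbb M$ the upper bound needs a condition on $\mu_0$. The theorem also identifies the growth rate as $\mathcal D_2$ up to a cubic remainder, again uniformly in $N$. Theorem 1 of [20] corresponds to the case in which the quantities in (1.2) vanish.

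*Critical orders.* Our second main result (Theorem 2) shows that the lower bound in (1.2) fails for every $\alpha\ge3/2$. In particular it fails for $\alpha=2$, although that order determines the variance of a single importance sampling step. The same theorem shows that no one value of $\bar\alpha$ serves for all models.

*Decoupling in time.* The growth rate is a Rényi divergence rate between two Markov chains. For finite homogeneous chains such rates are given by Perron roots [17], which depend on the whole dynamics. The case $\alpha=1$ of (1.2) is an instance of the familiar entropy bound in importance sampling; see [6]. The other bounds require us to decouple the generations of particles. The available minorization constant is exponentially small in $N$, and forgetting in total variation takes of order $\log N$ steps [15]. We show that a number of steps independent of $N$ nevertheless suffices for forward and reverse Hölder inequalities with exponents close to one.

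Section 2 gives the setting and the main results. Section 3 applies them to two classes of algorithms, and Section 4 discusses their scope. Apart from Lemma 1, the proofs are in the supplementary material which follows Section 4.

## 2. Optimal kernels, divergences and variance growth

### 2.1. Notation and conventions

We take $\mathcal X$ to be countably generated, only so that densities between kernels have jointly measurable versions; such versions are also used in [20]. For $x\in\mathsf X^N$ put $m_x=N^{-1}\sum_i\delta_{x^i}$. The data have law $\mathbb P$, with expectation $\mathbb E$. The symbols $\mathsf P$ and $\mathsf E$ refer to the particles when $\omega$ is fixed, and $\|F\|_r=\mathsf E[|F|^r]^{1/r}$ for any $r\ne0$.

Constants depend only on $\beta,\varepsilon_-,\varepsilon_+$ in (H2) below and on the numerical parameters of the statement concerned. **They never depend on $N$, $\omega$, $\mu_0$, time or $\widetilde{\mathbf M}$**, unless we say so. The values of $c,C\in(0,\infty)$ may change from line to line.

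### 2.2. The standard and the optimal particle systems

Let $G^\omega$ be positive bounded functions and $M^\omega$ Markov kernels on $\mathsf X$, jointly measurable in $(\omega,x)$. The Introduction corresponds to $G^\omega=g(\cdot,\omega(0))$ and $M^\omega=f$. The hypotheses are those of [20].

**(H1)** $\mathbb P$ is invariant and ergodic for $\theta$.

**(H2)** For some $\beta,\varepsilon_-,\varepsilon_+\in(0,\infty)$, some probability measure $\nu$, and all $\omega,\omega',x,x'$,
$$
G^\omega(x)\le\beta G^{\omega'}(x'),\qquad \varepsilon_-\nu\le M^\omega(x,\cdot)\le\varepsilon_+\nu .
$$

Put $\kappa_0=\beta\varepsilon_+/\varepsilon_-$, $Q^\omega(x,dy)=G^\omega(x)M^\omega(x,dy)$ and $\Phi^\omega(\mu)=\mu Q^\omega/\mu(G^\omega)$. The standard particle system is defined by
$$
\mathbf M^\omega(x,\cdot)=\Phi^\omega(m_x)^{\otimes N},\qquad \mathbf G^\omega(x)=m_x(G^\omega).
$$

By [20, Proposition 2], under (H2) there are positive measurable $h^\omega(x)$ and $\lambda_\omega$ with $Q^\omega h^{\theta\omega}=\lambda_\omega h^\omega$ for all $\omega$, and each $h^\omega$ has mean one under some probability measure. This equation and (H2) give $\sup h^\omega\le\kappa_0\inf h^\omega$, so $\kappa_0^{-1}\le h\le\kappa_0$. With $\mathbf h^\omega(x)=m_x(h^\omega)$, linearity gives [20, Lemma 2]
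$$
\mathbf G^\omega\cdot\mathbf M^\omega\mathbf h^{\theta\omega}=\lambda_\omega\mathbf h^\omega .
\tag{2.1}
$$
The optimal kernel of [20] is
$$
\mathbf H^\omega(x,dy)=\frac{\mathbf M^\omega(x,dy)\,\mathbf h^{\theta\omega}(y)}{\mathbf M^\omega\mathbf h^{\theta\omega}(x)} .
$$
It lies between $\kappa_0^{-1}\varepsilon_-^N\nu^{\otimes N}$ and $\kappa_0\varepsilon_+^N\nu^{\otimes N}$. By Doeblin's argument, the equilibrium law
$$
\pi^\omega=\lim_{n\to\infty}\nu^{\otimes N}\mathbf H^{\theta^{-n}\omega}\cdots\mathbf H^{\theta^{-1}\omega}
$$
exists in total variation, obeys the same bounds, and satisfies $\pi^\omega\mathbf H^\omega=\pi^{\theta\omega}$.

For fixed $\omega$ we abbreviate $\mathbf H^{\theta^p\omega}$ to $\mathbf H_p$, and similarly for $G,M,Q,\Phi$ and $\mathbf M$. Unless another chain is specified, $\mathsf E$ refers to the chain with initial law $\mu_0^{\otimes N}$ and transitions $\mathbf H_p$, and $\pi_p$ is the law of its state $\zeta_p$.

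### 2.3. Alternative sampling laws

The class $\mathbb M$ consists of those $\widetilde{\mathbf M}$ which lie between two fixed positive multiples of a probability measure $\widetilde\nu$ such that $\nu^{\otimes N}$ has a density in $L^2(\widetilde\nu)$. For these kernels, under (H1) and (H2), $\Upsilon_N$ exists almost surely and is a finite constant independent of $\mu_0$ [20, Proposition 4].

For any admissible $\widetilde{\mathbf M}$ put
$$
w^\omega(x,y)=\frac{d\mathbf H^\omega(x,\cdot)}{d\widetilde{\mathbf M}^\omega(x,\cdot)}(y),\qquad W_p=w^{\theta^p\omega}(\zeta_p,\zeta_{p+1}).
$$
For a probability measure $\pi$ on $\mathsf X^N$, $\alpha>1$ and $q\ge2$, define
$$
\begin{aligned}
D_1^\omega(\pi)&=\iint\pi(dx)\,\mathbf H^\omega(x,dy)\log w^\omega(x,y),\\
D_\alpha^\omega(\pi)&=\frac1{\alpha-1}\log\iint\pi(dx)\,\mathbf H^\omega(x,dy)\,w^\omega(x,y)^{\alpha-1},\\
\Delta_q^\omega(\pi)&=\Big(\iint\pi(dx)\,\widetilde{\mathbf M}^\omega(x,dy)\,|w^\omega(x,y)-1|^q\Big)^{1/q}.
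\end{aligned}
$$
The $D_\alpha$ are one-step Rényi divergences between Markov kernels; see, for example, [19]. They take values in $[0,\infty]$ and are nondecreasing in $\alpha$, and $D_2=\log(1+\Delta_2^2)$. We write
$$
D_{\alpha,p}=D_\alpha^{\theta^p\omega}(\pi_p),\quad
\Delta_{q,p}=\Delta_q^{\theta^p\omega}(\pi_p),\quad
\mathcal D_\alpha=\mathbb E[D_\alpha^\omega(\pi^\omega)],\quad
\mathcal R_q=\mathbb E[\Delta_q^\omega(\pi^\omega)^3].
$$
Note that $D_{\alpha,p}=\log\|W_p\|_{\alpha-1}$ for $\alpha>1$.

We prove the next lemma here because its second part is the origin of the order $3/2$. The first part uses the telescoping identity of [20, Section 2.4].

**Lemma 1.** *Assume (H2). For every admissible $\widetilde{\mathbf M}$ and every $I\subset\{0,\dots,n-1\}$,*
$$
\kappa_0^{-4}\,\mathsf E\Big[\prod_{p<n}W_p\Big]\le\mathcal V_n^\omega\le\kappa_0^{4}\,\mathsf E\Big[\prod_{p<n}W_p\Big],
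\tag{2.2}
$$
$$
\mathsf E\Big[\prod_{p\in I}W_p^{1/2}\Big]^2\le\mathsf E\Big[\prod_{p<n}W_p\Big].
\tag{2.3}
$$

*Proof.* By (2.1), the estimator (1.1) equals $B\prod_{p<n}W_p$, where
$$
B=\frac{\mathbf h^\omega(\zeta_0)}{\mathbf h^{\theta^n\omega}(\zeta_n)}\prod_{p<n}\lambda_{\theta^p\omega}.
$$
The product of the $W_p$ is the density of the optimal path law with respect to the sampling law. Hence $\mathcal V_n^\omega=\mathsf E[B^2\prod_pW_p]/\mathsf E[B]^2$, and (2.2) follows from $\sup B\le\kappa_0^2\inf B$.

Next, $\int\mathbf H^\omega(x,dy)/w^\omega(x,y)\le1$. Successive conditioning gives $\mathsf E[\prod_{p<n,\,p\notin I}W_p^{-1}]\le1$. Now apply the Cauchy–Schwarz inequality to
$$
\prod_{p\in I}W_p^{1/2}=\Big(\prod_{p<n}W_p\Big)^{1/2}\Big(\prod_{p<n,\,p\notin I}W_p^{-1}\Big)^{1/2}.\qquad\square
$$

### 2.4. Decoupling the generations

Fix $\omega$ and $\kappa\ge1$. A *$\kappa$-chain* is a Markov chain on $\mathsf X^N$ with initial law $\mu_0^{\otimes N}$ whose transitions satisfy $\kappa^{-1}\mathbf M_p\le\mathbf K_p\le\kappa\mathbf M_p$. The standard system is a $1$-chain and the optimal system is a $\kappa_0$-chain.

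**Proposition 1.** *Assume (H2), and let $\kappa\ge1$ and $0<s<1<r<\infty$. There is an integer constant $k\ge1$ with the following property. For any $\kappa$-chain, let $F_j$ be a nonnegative function of $(\zeta_p:a_j\le p\le b_j)$, $1\le j\le m$, where $a_{j+1}\ge b_j+k$. Then*
$$
\prod_{j=1}^m\|F_j\|_s\le\mathsf E\Big[\prod_{j=1}^mF_j\Big]\le\prod_{j=1}^m\|F_j\|_r .
$$

The upper inequality is of the hypermixing type of Chiyonobu and Kusuoka [7], and the lower is a form of Borell's reverse hypercontractivity [3]. What matters here is that $k$ is independent of $N$. Hypercontractivity uniform in $N$ has been obtained for kinetic mean field diffusions in [14].

Our proof adapts several known ideas. It uses the local error decomposition of [8] and, as in [15], the tensorization of a distance between one-particle predictive laws. Hyperboundedness is derived from a density estimate and Gaussian concentration, in the manner of [18]. A spectral gap is then derived from hyperboundedness and a positivity property, in the manner of [1, 13]. The use of a gap to remove the constant from a hyperbound goes back to [9].

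### 2.5. Bounds on the variance

We begin with a fixed data sequence and a finite horizon.

**Proposition 2.** *Assume (H2). There are constants $\bar\alpha,q\in[3,\infty)$ and $C$, and constants $c_\alpha>0$ for $1\le\alpha<3/2$ with $c_1=1$, such that for all $N,n,\omega,\mu_0$ and all admissible $\widetilde{\mathbf M}$,*
$$
c_\alpha\sum_{p<n}D_{\alpha,p}-C\le\log\mathcal V_n^\omega\le\sum_{p<n}D_{\bar\alpha,p}+C,
\tag{2.4}
$$
*and, whenever the right-hand side is finite,*
$$
\Big|\log\mathcal V_n^\omega-\sum_{p<n}D_{2,p}\Big|\le C+C\sum_{p<n}\Delta_{q,p}^3 .
\tag{2.5}
$$

**Theorem 1.** *Assume (H1) and (H2), and take the constants of Proposition 2. Let $N\ge1$ and let $\widetilde{\mathbf M}$ be admissible. In (2) and (3), assume also that $\widetilde{\mathbf M}\in\mathbb M$ or that $\mu_0$ has a bounded density with respect to $\nu$. Then, $\mathbb P$-almost surely:*

1. *$\underline\Upsilon_N\ge c_\alpha\mathcal D_\alpha$, for any given $1\le\alpha<3/2$.*
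2. *$\overline\Upsilon_N\le\mathcal D_{\bar\alpha}$.*
3. *If $\mathcal R_q<\infty$, then $\mathcal D_2-C\mathcal R_q\le\underline\Upsilon_N\le\overline\Upsilon_N\le\mathcal D_2+C\mathcal R_q$.*

**Remark 1.** Some proviso is needed in (2) and (3). Altering $\widetilde{\mathbf M}^\omega(x,\cdot)$ for a $\nu^{\otimes N}$-null set of $x$ changes neither $\mathcal D_\alpha$ nor $\mathcal R_q$, but it can make $\mathcal V_1^\omega$ infinite if $\mu_0^{\otimes N}$ charges that set.

Every member of $\mathbb M$ is admissible and has $\mathcal V_1^\omega<\infty$. The next statement therefore contains [20, Theorem 1].

**Corollary 1.** *Assume (H1) and (H2). If $\widetilde{\mathbf M}$ is admissible and $\mathcal V_1^\omega<\infty$ almost surely, the following are equivalent:*

1. *$\underline\Upsilon_N=0$ almost surely.*
2. *For $\mathbb P$-almost all $\omega$, $\widetilde{\mathbf M}^\omega(x,\cdot)=\mathbf H^\omega(x,\cdot)$ for $\nu^{\otimes N}$-almost all $x$.*
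3. *$\sup_n\mathcal V_n^\omega<\infty$ almost surely.*

The restrictions on the orders in Theorem 1 are necessary, even for finite state spaces and within $\mathbb M$.

**Theorem 2.**

1. *There are a four-state model satisfying (H1) and (H2), and kernels $\widetilde{\mathbf M}_N\in\mathbb M$, such that $\Upsilon_N\to0$ and $\liminf_N\mathcal D_{3/2}\ge2\log2$ as $N\to\infty$.*
2. *For every $\alpha\in(1,\infty)$ there are a two-state model satisfying (H1) and (H2), and kernels $\widetilde{\mathbf M}_N\in\mathbb M$, such that $\mathcal D_\alpha\to0$ and $\Upsilon_N\to\infty$ as $N\to\infty$ through multiples of four.*

## 3. Twisted and conditionally independent particle algorithms

Assume (H1) and (H2). Given $(\omega,x)$, write $\mu=\Phi^\omega(m_x)$ and $\bar h=h^{\theta\omega}/\mu(h^{\theta\omega})$.

### 3.1. Twisting functions which depend on the population

The algorithms of [2] allow the twisting function to depend on particles already sampled. Let $\psi^\omega(x,z)$ be positive, with $\sup_z\psi^\omega(x,z)\le\kappa\inf_z\psi^\omega(x,z)$. Put $\bar\psi=\psi^\omega(x,\cdot)/\mu(\psi^\omega(x,\cdot))$ and
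$$
\widetilde{\mathbf M}^\omega(x,dy)=\mu^{\otimes N}(dy)\,m_y(\bar\psi),\qquad
S_N=\mathbb E\int\pi^\omega(dx)\,\mu\big[(\bar h-\bar\psi)^2\big].
$$

**Proposition 3.** *For every $N\ge1$,*
$$
\frac{cS_N}{N}\le\Upsilon_N\le\frac{CS_N}{N},\qquad\Big|\Upsilon_N-\frac{S_N}N\Big|\le CN^{-3/2}.
$$

When $\psi$ does not depend on $x$, the upper bound of [20, Proposition 5] is linear in the oscillation of $h/\psi$. Proposition 3 shows that the true dependence on the error is quadratic. Its leading term is a long-time counterpart of the fixed-horizon asymptotic variance in [20, Theorem 2].

### 3.2. Conditionally independent sampling

Under $\mathbf H$ the particles of a generation are in general dependent given the previous generation. Theorem 1 measures the cost of giving up this dependence. Put
$$
T_N=\mathbb E\int\pi^\omega(dx)\,\big\{\mu[(\bar h-1)^2]\big\}^2 .
$$

**Proposition 4.** *If $\widetilde{\mathbf M}$ is admissible and every $\widetilde{\mathbf M}^\omega(x,\cdot)$ is a product measure, then almost surely*
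$$
\underline\Upsilon_N\ge\frac{T_N}{4N^2}-CN^{-5/2}.
$$
*If the particles are drawn independently from $(1-N^{-1})\mu+N^{-1}\bar h\mu$, then*
$$
\Big|\Upsilon_N-\frac{T_N}{2N^2}\Big|\le CN^{-5/2}.
$$

Since $\varepsilon_-\nu\le\mu\le\varepsilon_+\nu$, the quantity $T_N$ lies between constant multiples of $\mathbb E[\operatorname{Var}_\nu(h^\omega)^2]$. The best rate with conditionally independent particles is thus of exact order $N^{-2}$, unless $h^\omega$ is $\nu$-almost everywhere constant for almost all $\omega$.

## 4. Discussion

### 4.1. The order $3/2$

Suppose the optimal system visits a set with probability $\delta$, and the sampler incurs a weight $K$ on leaving it. This contributes $\delta K^{\alpha-1}$ to the integral defining $D_\alpha$. The sampler can compensate by visiting the set with a small fixed probability, which reduces the contribution to the second moment to order $\delta^2K$. Weights as large as $\delta^{-2}$ can therefore be nearly harmless, and $\delta K^{\alpha-1}$ is then small only for $\alpha<3/2$. The proof of Theorem 2 makes this precise.

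### 4.2. Generalizations and limitations

Proposition 2 concerns one fixed $\omega$, and its proof applies unchanged to an arbitrary sequence of admissible kernels. Other moments can be handled too. As in Lemma 1, the relative moment of order $1+\delta$ is comparable to $\mathsf E[\prod_pW_p^\delta]$. By Jensen's inequality and (B.1) below, the logarithm of this expectation lies between $\delta\sum_pD_{1,p}$ and $\delta\sum_pD_{1+\delta(\bar\alpha-1),p}$.

We have retained (H2) and multinomial resampling, and the proof of Proposition 1 uses both. We have not determined the smallest valid $\bar\alpha$ for a given model.

## Supplementary material

From now on $f$ and $g$ denote generic functions.

### A. Proofs for Section 2.4

Fix a $\kappa$-chain, with marginal laws $\pi_p$, and put $\mathbf K_{p,n}=\mathbf K_p\cdots\mathbf K_{n-1}$. For a function $f$ of generation $p$, $\|f\|_r$ means $\|f(\zeta_p)\|_r$. Let $\Phi_{p,n}=\Phi_{n-1}\circ\cdots\circ\Phi_p$ and $\eta_p=\Phi_{0,p}(\mu_0)$. Write $|\sigma|_2$ for the $L^2(\nu)$ norm of the density of a signed measure $\sigma$, and define
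$$
V_p(x)=N\,|\Phi_p(m_x)-\eta_{p+1}|_2^2 .
$$

**Lemma 2.** *There are constants $a>0$ and $\rho<1$ such that, for $p\le n$,*
$$
\mathbf K_{p,n}(e^{aV_n})\le C\exp(C\rho^{n-p}V_p),\qquad \pi_n(e^{aV_n})\le C .
$$

*Proof.* We first check that, for probability measures with bounded densities,
$$
|\Phi_{p,n}(\mu)-\Phi_{p,n}(\mu')|_2\le C\rho^{n-p}|\mu-\mu'|_2,\qquad \rho=\max\{\tfrac12,\,1-\varepsilon_-/\varepsilon_+\}.
\tag{A.1}
$$
Let $n>p$, $g_n=1$ and $g_j=Q_jg_{j+1}$, so that $\sup g_j\le\kappa_0\inf g_j$. The map $\Phi_{p,n}$ reweights by $g_p$ and then applies the Markov kernels
$$
\frac{M_j(x,dy)\,g_{j+1}(y)}{M_jg_{j+1}(x)},\qquad p\le j<n.
$$
The reweighting is $2\kappa_0$-Lipschitz in total variation. Each kernel dominates $\varepsilon_-/\varepsilon_+$ times a probability measure, so it contracts total variation by the factor $\rho$. The last kernel is $M_{n-1}$, which sends a signed measure of total variation $t$ to one with density bounded by $\varepsilon_+t$. Since total variation is at most $|\cdot|_2$, (A.1) follows.

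Put $\mu_{j+1}=\Phi_j(m_{\zeta_j})$ and $\xi_j=\sqrt N\,|\mu_{j+1}-\Phi_j(\mu_j)|_2$ for $j\ge0$. Given the past, the law of $\zeta_j$ is at most $\kappa\mu_j^{\otimes N}$. Also,
$$
\mu_{j+1}-\Phi_j(\mu_j)=\frac1{Nm_{\zeta_j}(G_j)}\sum_{i=1}^NG_j(\zeta_j^i)\,\big[M_j(\zeta_j^i,\cdot)-\Phi_j(\mu_j)\big].
$$
Hence $\xi_j\le S:=N^{-1/2}|\sum_iY_i|_2$, where $Y_i$ is the $i$th summand divided by $\inf G_j$. Under $\mu_j^{\otimes N}$ the $Y_i$ are independent and centred, with $|Y_i|_2\le b:=\beta\varepsilon_+$. So $S$ has mean at most $b$, and by the bounded differences inequality it exceeds $b+t$ with probability at most $e^{-t^2/(2b^2)}$. Thus, for a constant $a_0>0$,
$$
\mathsf E[e^{a_0\xi_j^2}\mid\zeta_0,\dots,\zeta_{j-1}]\le C .
$$

Now write
$$
\mu_{n+1}-\eta_{n+1}=\big[\Phi_{p+1,n+1}(\mu_{p+1})-\Phi_{p+1,n+1}(\eta_{p+1})\big]
+\sum_{j=p+1}^n\big[\Phi_{j+1,n+1}(\mu_{j+1})-\Phi_{j+1,n+1}(\Phi_j(\mu_j))\big].
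$$
By (A.1) and Cauchy–Schwarz,
$$
V_n(\zeta_n)\le C\rho^{n-p}V_p(\zeta_p)+C_1\sum_{j=p+1}^n(1-\rho)\rho^{n-j}\xi_j^2 .
$$
The weights in the sum total at most one. Taking $a=a_0/C_1$ and using convexity of the exponential proves the first claim. For the second, take $p=-1$, in which case the first bracket vanishes. $\square$

By Jensen's inequality, Lemma 2 also gives $\pi_p(e^{-CV_p})\ge c$ for each constant $C$.

**Lemma 3.** *There is a constant $\gamma\ge4$ such that, for all $f\ge0$ and measurable $B$,*
$$
\mathbf K_pf\le Ce^{aV_p}\|f\|_\gamma,
\tag{A.2}
$$
$$
\mathbf K_p(\cdot,B)\ge c\,e^{-CV_p}\,\pi_{p+1}(B)^\gamma .
\tag{A.3}
$$
*If $\widehat\pi_p$ are the marginal laws of any other $\kappa$-chain, then*
$$
\widehat\pi_p(f)\le C\,\pi_p(f^\gamma)^{1/\gamma}.
\tag{A.4}
$$

*Proof.* Let $\Pi=\eta_{p+1}^{\otimes N}$ and $L=d\mathbf M_p(x,\cdot)/d\Pi$. Both $\Phi_p(m_x)$ and $\eta_{p+1}$ have densities at least $\varepsilon_-$. Their $\chi^2$ divergence in either direction is therefore at most $V_p(x)/(N\varepsilon_-)$. Taking products,
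$$
\Pi(L^2)\le e^{V_p(x)/\varepsilon_-},\qquad\Pi(L^{-1})\le e^{V_p(x)/\varepsilon_-}.
$$
Let $r_0=\max\{2,1/(a\varepsilon_-)\}$. By interpolation between $L^1(\Pi)$ and $L^2(\Pi)$, the norm of $L$ for the exponent conjugate to $r_0$ is at most $\Pi(L^2)^{1/r_0}\le e^{aV_p(x)}$. The Hölder and Cauchy–Schwarz inequalities give, respectively,
$$
\mathbf K_pf(x)\le\kappa e^{aV_p(x)}\,\Pi(f^{r_0})^{1/r_0},\qquad
e^{-V_p(x)/\varepsilon_-}\,\Pi(f)^2\le\kappa\,\mathbf K_p(f^2)(x).
\tag{A.5}
$$
Integrating with respect to $\pi_p$ gives
$$
\pi_{p+1}(f)\le C\,\Pi(f^{r_0})^{1/r_0},\qquad \Pi(f)\le C\,\pi_{p+1}(f^2)^{1/2}.
\tag{A.6}
$$
Take $\gamma=2r_0$. The first part of (A.5) and the second of (A.6) give (A.2). The other two parts give (A.3). Since $\Pi$ is the same for all $\kappa$-chains, (A.6) gives (A.4) at positive times, and at time zero the laws agree. $\square$

**Lemma 4.** *For $r,\bar r\in(1,\infty)$ there are constants $k_0$ and $\varrho<1$ such that*
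$$
\|\mathbf K_{p,n}f-\pi_n(f)\|_{\bar r}\le C\varrho^{n-p}\|f\|_r,\qquad n-p\ge k_0 .
$$
*If $\bar r=r$ we may take $k_0=0$.*

*Proof.* Write $u\to v$ if $\mathbf K_{p,n}:L^u(\pi_n)\to L^v(\pi_p)$ has norm at most a constant whenever $n-p$ exceeds a constant. This relation is transitive. By (A.2) and Lemma 2,
$$
|\mathbf K_{p,n}f|\le C\|f\|_\gamma\exp(C\rho^{n-1-p}V_p).
$$
Since $\pi_p(e^{aV_p})\le C$, we obtain $\gamma\to v$ for every finite $v$. Apply the Riesz–Thorin theorem to $1\to1$ and $\gamma\to2\gamma$. It gives $u\to v$ whenever $1<u\le\gamma$ and
$$
1-\frac1v=\frac{2\gamma-1}{2\gamma-2}\Big(1-\frac1u\Big).
$$
Finitely many such steps lead from any $u>1$ to an exponent at least $\gamma$. Hence $u\to v$ for all $u,v\in(1,\infty)$.

Next let $\pi_n(f)=0$, $\|f\|_2=1$ and $g=\mathbf K_{p+1,n}f$, where $n-p$ is a constant large enough that $\|g\|_4\le C$. If $\|g\|_2\le1/2$, then $\|\mathbf K_pg\|_2\le1/2$. Otherwise the inequality $\|g\|_2^3\le\|g\|_1\|g\|_4^2$ gives $\|g\|_1\ge4c_1$ for a constant $c_1>0$. As $g$ is centred, its positive and negative parts each have mean at least $2c_1$. Since $\|g\|_2\le1$, Cauchy–Schwarz shows that the sets $B_\pm=\{\pm g\ge c_1\}$ each have probability at least $c_1^2$.

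Any real number is at distance at least $c_1$ from all values of $g$ on one of these two sets. Therefore, by (A.3),
$$
\operatorname{Var}_{\mathbf K_p(x,\cdot)}(g)\ge c_1^2\min_\pm\mathbf K_p(x,B_\pm)\ge c\,e^{-CV_p(x)},
$$
and so
$$
\|\mathbf K_pg\|_2^2=\|g\|_2^2-\int\pi_p(dx)\operatorname{Var}_{\mathbf K_p(x,\cdot)}(g)\le1-c .
$$
Thus a constant number of steps contracts centred functions in $L^2$ by a constant factor less than one. Iterate this, and compose with $r\to2$ on one side and $2\to\bar r$ on the other. The last assertion holds because Markov kernels are contractions between the $L^r$ spaces. $\square$

Call a pair $(F,F')$ *$k$-separated* if, for some $p$, $F$ is a function of $(\zeta_j)_{j\le p}$ and $F'$ is a function of $(\zeta_j)_{j\ge p+k}$. We use the same term for events. Apply Lemma 4 to $f(\zeta_{p+k})=\mathsf E[F'\mid\zeta_{p+k}]$, with $\bar r$ conjugate to $r$. The Markov property then gives, for $k\ge k_0$,
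$$
|\operatorname{Cov}(F,F')|\le C\varrho^k\|F\|_r\|F'\|_r .
\tag{A.7}
$$

**Lemma 5.** *For $0<s'<1$ there are constants $k_1$ and $c_0>0$ such that $\mathsf E[FF']\ge c_0\|F\|_{s'}\|F'\|_{s'}$ for all nonnegative $k_1$-separated pairs.*

*Proof.* Jensen's inequality under $\pi_j(\cdot\mid A')$ and Lemma 2 give $\int_{A'}e^{-CV_j}d\pi_j\ge c\,\pi_j(A')^{1+C/a}$. With (A.3), this yields a constant $\gamma'$ such that
$$
\mathsf P(\zeta_j\in A',\,\zeta_{j+1}\in B')\ge c\,[\pi_j(A')\,\pi_{j+1}(B')]^{\gamma'}.
\tag{A.8}
$$

Choose $r\in(1,2)$ so close to one that $\delta=\gamma'(2-2/r)$ satisfies $s'(1+\delta)<1$, and let $r'$ be its conjugate. Let $k_0$ be large enough for both $r\to2$ and $2\to r'$, and put $k_1=2k_0+1$. Let $A$ be an event determined by times up to $p$, and $B$ one determined by times from $p+k_1$ onwards, both of positive probability. Put
$$
j=p+k_0,\qquad f(\zeta_j)=\mathsf P(A\mid\zeta_j),\qquad g(\zeta_{j+1})=\mathsf P(B\mid\zeta_{j+1}).
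$$
Then $\|g\|_2\le C\mathsf P(B)^{1/r}$. Also $\|f\|_2\le C\mathsf P(A)^{1/r}$, because
$$
\|f\|_2^2=\mathsf E[\mathbf 1_A\,\mathbf K_{p,j}f(\zeta_p)]\le\mathsf P(A)^{1/r}\|\mathbf K_{p,j}f\|_{r'}\le C\mathsf P(A)^{1/r}\|f\|_2 .
$$
By the Paley–Zygmund inequality, $A'=\{f\ge\mathsf P(A)/2\}$ has probability at least $c\mathsf P(A)^{2-2/r}$. The analogous bound holds for $B'=\{g\ge\mathsf P(B)/2\}$. The Markov property and (A.8) give
$$
\mathsf P(A\cap B)=\mathsf E[f(\zeta_j)g(\zeta_{j+1})]\ge c\,[\mathsf P(A)\mathsf P(B)]^{1+\delta}.
$$
Applying this to level sets,
$$
\mathsf E[FF']\ge c\,\sup_{u>0}u\,\mathsf P(F>u)^{1+\delta}\cdot\sup_{v>0}v\,\mathsf P(F'>v)^{1+\delta}.
$$
Since $s'(1+\delta)<1$, integration of the tails shows that the two suprema are at least $c\|F\|_{s'}$ and $c\|F'\|_{s'}$. $\square$

**Lemma 6.** *For $0<s<1<r$ there is a constant $k$ such that all nonnegative $k$-separated pairs satisfy*
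$$
\|F\|_s\|F'\|_s\le\mathsf E[FF']\le\|F\|_r\|F'\|_r .
$$

*Proof.* We may assume that $r\le2$ and, by monotone convergence, that $F,F'$ are bounded and not almost surely zero. Let $\chi(u)=\min\{|u-1|,|u-1|^2\}$. For $0<\tau<1$,
$$
u^\tau\le1+\tau(u-1)-c_\tau\chi(u),\qquad u\ge0.
\tag{A.9}
$$
Indeed, the gap between $u^\tau$ and its tangent at one is positive for $u\neq1$, quadratic near one, and linear at infinity. Below, primes denote the corresponding quantities for $F'$.

*Upper bound.* Normalize so that $\|F\|_r=\|F'\|_r=1$. Put $U=F^r$ and $I=\mathsf E\chi(U)\le2$. By (A.9), $\mathsf EF\le1-cI$. We have $|F-1|\le|U-1|$ on $\{U\le2\}$ and $|F-1|^r\le U-1$ on $\{U>2\}$. Hence
$$
\|F-1\|_r\le I^{1/2}+I^{1/r}\le CI^{1/2}.
$$
Applying (A.7) to $F-1$ and $F'-1$,
$$
\mathsf E[FF']\le1-c\max\{I,I'\}+C\varrho^k\sqrt{II'},
$$
which is at most one for a large constant $k$.

*Lower bound.* Choose $s<t<s'<1$, take $k\ge k_1$ from Lemma 5, and normalize so that $\|F\|_s=\|F'\|_s=1$. Both $\|F\|_{s'}$ and $\|F'\|_{s'}$ are at least one. If either is at least $1/c_0$, Lemma 5 gives $\mathsf E[FF']\ge1$.

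Otherwise put $U=F^t$ and $I=\mathsf E\chi(U)$, and note that $\|U\|_{s'/t}\le C$. By (A.9) with $\tau=s/t$, $\mathsf EU\ge1+cI$. Define $r_1\in(1,2)$ by $1/r_1=(1+t/s')/2$. By interpolation,
$$
\|U-1\|_{r_1}\le\|(U-1)\mathbf 1_{U\le2}\|_2+\|(U-1)\mathbf 1_{U>2}\|_1^{1/2}\,\|U\|_{s'/t}^{1/2}\le CI^{1/2}.
$$
Using (A.7) with exponent $r_1$,
$$
\mathsf E[UU']\ge1+c(I+I')-C\varrho^k\sqrt{II'}\ge1
$$
for a large constant $k$. Finally, $\mathsf E[FF']\ge\mathsf E[UU']^{1/t}\ge1$. $\square$

*Proof of Proposition 1.* By approximation we may take the $F_j$ bounded above and away from zero. For $t\in\{r,s\}$ put $u=2t/(t+1)$ and $u'=u/(u-1)$, so that $1/u=1/t+1/u'$. Take $k$ from Lemma 6 for the two resulting values of $u$. Define
$$
T_j=\mathsf E\Big[\prod_{i\ge j}F_i\,\Big|\,\zeta_0,\dots,\zeta_{a_j}\Big],\qquad
J_j=\mathsf E[T_{j+1}\mid\zeta_0,\dots,\zeta_{b_j}],
$$
with $T_{m+1}=1$. Then $T_j$ is a function of $\zeta_{a_j}$ and is a conditional expectation of $F_jJ_j$.

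Let $t=r$. Since $(u'-1)u=u'$, Lemma 6 gives
$$
\mathsf E[J_j^{u'}]=\mathsf E[J_j^{u'-1}T_{j+1}]\le\mathsf E[J_j^{u'}]^{1/u}\,\|T_{j+1}\|_u ,
$$
that is, $\|J_j\|_{u'}\le\|T_{j+1}\|_u$. By the Jensen and Hölder inequalities,
$$
\|T_j\|_u\le\|F_jJ_j\|_u\le\|F_j\|_t\|J_j\|_{u'}\le\|F_j\|_t\|T_{j+1}\|_u .
$$
Iteration and $\mathsf ET_1\le\|T_1\|_u$ prove the upper bound.

For $t=s$ we have $0<u<1$ and $u'<0$. Each inequality in the preceding paragraph is then reversed, by the lower bound of Lemma 6, concavity of $x\mapsto x^u$, and the reverse Hölder inequality. This proves the lower bound. $\square$

### B. Proofs for Section 2.5

*Proof of (2.4).* By (2.2) it suffices to estimate $\Lambda_n=\log\mathsf E[\prod_{p<n}W_p]$. Given $k$ from Proposition 1, put $\ell=k+1$, and let $I_1,\dots,I_\ell$ be the residue classes modulo $\ell$ in $\{0,\dots,n-1\}$. Within each class, the intervals $[p,p+1]$ are separated as Proposition 1 requires.

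Take $r=2$. For any $\kappa$-chain and any nonnegative functions $U_p$ of $(\zeta_p,\zeta_{p+1})$, Hölder's inequality and Proposition 1 give
$$
\mathsf E\Big[\prod_{p<n}U_p\Big]\le\prod_{i=1}^\ell\mathsf E\Big[\prod_{p\in I_i}U_p^\ell\Big]^{1/\ell}\le\prod_{p<n}\|U_p\|_{2\ell}.
\tag{B.1}
$$
With $\kappa=\kappa_0$ and $U_p=W_p$, this is the upper bound with $\bar\alpha=2\ell+1$.

The lower bound for $\alpha=1$ is Jensen's inequality. The negative parts of the $\log W_p$ are integrable because $\mathsf EW_p^{-1}\le1$. For $1<\alpha<3/2$, take instead the $k$ corresponding to $s=2(\alpha-1)$. By (2.3) and Proposition 1, for each $i$,
$$
\Lambda_n\ge2\log\mathsf E\Big[\prod_{p\in I_i}W_p^{1/2}\Big]\ge2\sum_{p\in I_i}\log\|W_p^{1/2}\|_s=\sum_{p\in I_i}D_{\alpha,p}.
$$
Averaging over $i$ gives the result with $c_\alpha=1/\ell$. $\square$

*Proof of (2.5).* Take $\gamma$ from Lemma 3 and $r=2\ell\ge4$ from (B.1), both for $\kappa=4\kappa_0$. Put $q=(r+1)\gamma$ and $\Delta_p=\Delta_{q,p}$, assumed finite for $p<n$. Suppressing the time index, define
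$$
e_i(x)=\int\widetilde{\mathbf M}(x,dy)\,|w-1|^i,\qquad
\bar w=\min\{\max\{w,\tfrac12\},2\},\qquad
v(x)=\int\mathbf H(x,dy)\,\bar w .
$$
The kernels $\widehat{\mathbf H}(x,dy)=\mathbf H(x,dy)\,\bar w(x,y)/v(x)$ define a $4\kappa_0$-chain, with expectation $\widehat{\mathsf E}$ and marginals $\widehat\pi_p$. Put $u=vw/\bar w$ and $U_p=u(\zeta_p,\zeta_{p+1})$. Then $\Lambda_n=\log\widehat{\mathsf E}[\prod_pU_p]$. Jensen's inequality and (B.1) give
$$
\sum_{p<n}\widehat{\mathsf E}\log U_p\le\Lambda_n\le\sum_{p<n}\frac1r\log\widehat{\mathsf E}[U_p^r].
\tag{B.2}
$$

We expand both sides. Since $\int\widetilde{\mathbf M}\,w^2=1+e_2$ and $|w\bar w-w^2|\le C|w-1|^3$, we have $|v-1-e_2|\le Ce_3$. Moreover $|v-1|^2\le Ce_3$. This follows from $|v-1|\le1$ when $e_3\ge1$, and from $e_2\le e_3^{2/3}$ otherwise. As $v\in[\frac12,2]$, Taylor expansion gives
$$
\log v\ge e_2-Ce_3,\qquad v^r\le1+re_2+Ce_3 .
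$$
The ratio $w/\bar w$ is below one only where $w<\frac12$, and $w|\log 2w|$ is bounded there. It exceeds one only where $w>2$, and there $w\le2(w-1)$. Hence
$$
\int\widehat{\mathbf H}\,\log u\ge e_2-Ce_3,\qquad
\int\widehat{\mathbf H}\,u^r\le1+re_2+C(e_3+e_{r+1}).
$$
Restore the time index as $e_{i,p}$. By (A.4) and Jensen's inequality, $\widehat\pi_p(e_{i,p})\le C\Delta_p^i$ for $2\le i\le r+1$. Also $\log(1+Ct^3+Ct^{r+1})\le C't^3$ for all $t\ge0$. Substitution in (B.2) yields
$$
\Big|\Lambda_n-\sum_{p<n}\widehat\pi_p(e_{2,p})\Big|\le C\sum_{p<n}\Delta_p^3 .
\tag{B.3}
$$

It remains to replace $\widehat\pi_p$ by $\pi_p$. From here on, norms refer to the optimal chain. With $f_j=\mathbf H_{j+1}\cdots\mathbf H_{p-1}e_{2,p}-\pi_p(e_{2,p})$,
$$
(\widehat\pi_p-\pi_p)(e_{2,p})=\sum_{j<p}\widehat\pi_j(\widehat{\mathbf H}_j-\mathbf H_j)f_j .
$$
We have
$$
\int\mathbf H\,(\bar w/v-1)^2\le4\int\widetilde{\mathbf M}\,w(\bar w-1)^2\le8e_2 ,
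$$
so Cauchy–Schwarz gives $|(\widehat{\mathbf H}_j-\mathbf H_j)f_j|\le(8e_{2,j})^{1/2}(\mathbf H_jf_j^2)^{1/2}$. By (A.4), Hölder's inequality and Lemma 4,
$$
|\widehat\pi_j(\widehat{\mathbf H}_j-\mathbf H_j)f_j|\le C\|e_{2,j}\|_\gamma^{1/2}\|f_j\|_{2\gamma}
\le C\varrho^{p-j}\Delta_j\|e_{2,p}\|_{2\gamma}\le C\varrho^{p-j}\Delta_j\Delta_p^2 .
$$
Since $\Delta_j\Delta_p^2\le\Delta_j^3+\Delta_p^3$, the sum over $j<p<n$ is at most $C\sum_p\Delta_p^3$.

Finally, $D_{2,p}=\log(1+\pi_p(e_{2,p}))$ and $0\le t-\log(1+t)\le t^{3/2}$. Thus $|\pi_p(e_{2,p})-D_{2,p}|\le\Delta_p^3$. Together with (B.3) and (2.2), this proves (2.5). $\square$

*Proof of Theorem 1.* Fix $N$. Doeblin's argument shows that $\pi_p-\pi^{\theta^p\omega}\to0$ in total variation, uniformly in $\omega$. Apply one more transition and use the two-sided bounds on $\mathbf H$ and $\pi^\omega$. This gives deterministic finite numbers $\tau_p\to0$, depending on $N$, with
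$$
(1-\tau_p)\,\pi^{\theta^p\omega}\le\pi_p\le(1+\tau_p)\,\pi^{\theta^p\omega},\qquad p\ge1 .
\tag{B.4}
$$
The quantity $D_1^\omega(\pi)$ is the $\pi$-integral of a nonnegative function. For $\alpha>1$, $(\alpha-1)D_\alpha^\omega(\pi)=\log(1+\pi(\varphi))$, where $\varphi=\int\widetilde{\mathbf M}\,w^\alpha-1\ge0$. By concavity of $\log(1+\cdot)$, (B.4) implies
$$
(1-\tau_p)_+\,D_\alpha^{\theta^p\omega}(\pi^{\theta^p\omega})\le D_{\alpha,p}\le(1+\tau_p)\,D_\alpha^{\theta^p\omega}(\pi^{\theta^p\omega}),
$$
with $0\cdot\infty=0$. Since $q\ge3$, the same upper bound holds with $\Delta_q^3$ in place of $D_\alpha$. Part (1) follows from (2.4) and Birkhoff's theorem, which applies to nonnegative variables of possibly infinite mean.

If $\mu_0$ has a bounded density, the upper bound in (B.4) also holds at $p=0$ for some finite $\tau_0$. Parts (2) and (3) then follow in the same way from (2.4) and (2.5). If $\widetilde{\mathbf M}\in\mathbb M$, the growth rate does not depend on $\mu_0$, so we may take $\mu_0=\nu$. $\square$

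*Proof of Corollary 1.* If (1) holds, Theorem 1 gives $\mathcal D_1=0$. Since $\pi^\omega$ is equivalent to $\nu^{\otimes N}$, (2) follows. If (2) holds, then $W_p=1$ almost surely for all $p\ge1$, because $\pi_p\ll\nu^{\otimes N}$. By (2.2), $\mathcal V_n^\omega\le\kappa_0^8\mathcal V_1^\omega$, which gives (3). Since $\mathcal V_n^\omega\ge1$, (3) implies (1). $\square$

*Proof of Theorem 2.* In both models nothing depends on $\omega$, $G\equiv1$, and $\mu_0=\nu$ is uniform. Thus $\mathbf H=\mathbf M$, with invariant law $\pi$. Every transition matrix on $\mathsf X^N$ with positive entries belongs to $\mathbb M$.

(1) Let $\mathsf X=\{-1,1\}^2$ and
$$
M\big((u,v),(u',v')\big)=\tfrac14\big(1+v'(u+v)/4\big).
$$
Write $\bar u(x),\bar v(x)$ for the empirical means of the two coordinates. Given $\zeta_p=x$, the $2N$ signs in $\zeta_{p+1}$ are independent. The first coordinates are fair, and the second have mean $(\bar u(x)+\bar v(x))/4$. Put
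$$
\delta=2^{-N},\qquad A=\{\bar u=1,\ |\bar v|\le N^{-1/4}\}.
$$
For every $x$ and $j\ge1$,
$$
\mathbf M^j(x,A)=\delta\,\mathsf P\big(|\bar v(\zeta_j)|\le N^{-1/4}\mid\zeta_0=x\big)\le\delta .
$$
For $p\ge1$ we have $\|\bar v(\zeta_{p+1})-\bar v(\zeta_p)/4\|_2\le\frac54N^{-1/2}$. In equilibrium this gives $\|\bar v\|_2\le2N^{-1/2}$, so $\pi(A)/\delta\to1$. Starting from $x\in A$, on the other hand, $\bar v(\zeta_1)\to1/4$ and hence $\bar v(\zeta_j)\to4^{-j}$ in probability, uniformly in $x$. Therefore
$$
\tau_j:=\delta^{-1}\max_{x\in A}\mathbf M^j(x,A)\le1,\qquad \tau_j\to0\ \text{ as }N\to\infty\text{, for each }j.
$$

Fix $t\in(0,\frac12)$. Define $\widetilde{\mathbf M}(x,\cdot)$ by assigning to each $y$ the mass
$$
\delta^{2\cdot\mathbf 1_A(x)}\,\mathbf M(x,y)\Big[(1-t)\mathbf 1_{A^c}(y)+\frac t\delta\mathbf 1_A(y)\Big].
$$
These masses total at most one, and we add the remainder to a fixed point of $A$.

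For $x\in A$ and $y\notin A$ we have $w(x,y)\ge\delta^{-2}$. For every $x$, Jensen's inequality gives $\sum_y\mathbf M(x,y)w(x,y)^{1/2}\ge1$. Hence, whatever the value of $t$,
$$
e^{\mathcal D_{3/2}/2}\ge\pi(A^c)+\pi(A)\,\delta^{-1}(1-\delta)\longrightarrow2 .
$$

In the other direction, $w(x,y)\le(1-t)^{-1}\delta^{-2\cdot\mathbf 1_A(x)}(\delta/t)^{\mathbf 1_A(y)}$, so
$$
\prod_{p<n}W_p\le\delta^{-2}(1-t)^{-n}\prod_{p=1}^n\Big(1+\frac{\mathbf 1_A(\zeta_p)}{t\delta}\Big).
$$
Expand the last product. The term indexed by $p_1<\dots<p_m$ has expectation at most $t^{-m}\prod_{i=2}^m\tau_{p_i-p_{i-1}}$. The gaps $p_i-p_{i-1}$ total at most $n$, so the whole product has expectation at most
$$
1+\frac{ne^{tn}}t\sum_{m\ge0}\Big(\frac1t\sum_{j\ge1}e^{-tj}\tau_j\Big)^m .
$$
By dominated convergence, the inner sum tends to zero as $N\to\infty$. For all large $N$ the series is therefore finite, and $\Upsilon_N\le t-\log(1-t)$. Letting $t=t_N$ tend to zero sufficiently slowly proves (1).

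(2) Let $\mathsf X=\{-1,1\}$ and $M(x,x')=(1+bxx')/2$, with $b\in(0,1)$ so close to one that
$$
(\alpha-1)(1-b)^2<(1-b^2)/8 .
\tag{B.5}
$$
Let $S$ be the empirical mean and $A=\{S\ge1/2\}$. Hoeffding's lemma gives $\mathbf M(e^{tNS})\le e^{btNS+Nt^2/2}$. Iterating in equilibrium,
$$
\pi(e^{tNS})\le\exp\Big(\frac{Nt^2}{2(1-b^2)}\Big),\qquad\text{whence}\qquad\pi(A)\le e^{-N(1-b^2)/8}.
$$

From $x\in A$, the number of positive particles in the next generation is binomial with success probability at least $(2+b)/4$. The relative entropy of the Bernoulli law with parameter $3/4$ with respect to that with parameter $(2+b)/4$ is at most their $\chi^2$ divergence, which is at most $(1-b)^2/3$. For $N$ divisible by four, the standard lower bound for a binomial probability gives
$$
\min_{x\in A}\mathbf M(x,A)\ge(N+1)^{-1}e^{-N(1-b)^2/3}.
$$

Let $K=e^{N(1-b)^2}$ and fix $z\notin A$. Put $\widetilde{\mathbf M}(x,\cdot)=K^{-1}\mathbf M(x,\cdot)+(1-K^{-1})\delta_z$ for $x\in A$, and $\widetilde{\mathbf M}(x,\cdot)=\mathbf M(x,\cdot)$ otherwise. By (B.5),
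$$
e^{(\alpha-1)\mathcal D_\alpha}\le1+\pi(A)K^{\alpha-1}\longrightarrow1 .
$$
Since $w=K$ on $A\times A$, restricting the expectation in (2.2) to paths which stay in $A$ gives
$$
\Upsilon_N\ge\tfrac23N(1-b)^2-\log(N+1)\longrightarrow\infty .\qquad\square
$$

### C. Proofs for Section 3

We use the fact that, for bounded $\varphi$ with $\mu(\varphi)=0$, the norm of $m_y(\varphi)$ in $L^r(\mu^{\otimes N})$ is at most $C_r\sup|\varphi|\,N^{-1/2}$. Recall also that $|D_2-\Delta_2^2|\le\Delta_2^3$. All $O(\cdot)$ terms are uniform in $(\omega,x)$.

*Proof of Proposition 3.* The kernel belongs to $\mathbb M$, with $\widetilde\nu=\nu^{\otimes N}$, and $w=m_y(\bar h)/m_y(\bar\psi)\le\kappa\kappa_0$. On this range,
$$
w\log w-w+1\ge c(w-1)^2,\qquad w^{\bar\alpha}-1-\bar\alpha(w-1)\le C(w-1)^2 .
$$
Hence $c\Delta_2^2\le D_1\le D_{\bar\alpha}\le C\Delta_2^2$. With $d=\bar h-\bar\psi$, which has $\mu$-mean zero,
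$$
e_2(x)=\int\mu^{\otimes N}(dy)\,\frac{m_y(d)^2}{m_y(\bar\psi)} .
$$
This lies between $\kappa^{-1}\mu(d^2)/N$ and $\kappa\mu(d^2)/N$, so parts (1) and (2) of Theorem 1 give the first claim. The moment bound, applied to $d$ and $\bar\psi-1$, gives $e_2=\mu(d^2)/N+O(N^{-3/2})$ and $\Delta_q=O(N^{-1/2})$. Part (3) gives the second claim. $\square$

*Proof of Proposition 4.* Put $\varphi=\bar h-1$ and $\sigma^2=\mu(\varphi^2)$. The proposed kernel has density $L(y)=\prod_i(1+\varphi(y^i)/N)$ with respect to $\mu^{\otimes N}$, while $\mathbf H$ has density $1+m_y(\varphi)$. The proposed kernel is thus the product of the marginals of $\mathbf H$.

Since $\kappa_0^{-1}\le\bar h\le\kappa_0$, we have $\log L=m_y(\varphi)+O(1/N)$. So $L$ is bounded above and away from zero, and the kernel belongs to $\mathbb M$. Moreover $R=L-1-m_y(\varphi)$ satisfies $|R|\le C(m_y(\varphi)^2+1/N)$. In every $L^r(\mu^{\otimes N})$, therefore, $R=O(1/N)$ and $L-1=O(N^{-1/2})$. Direct computation gives
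$$
\mu^{\otimes N}(R^2)=\Big(1+\frac{\sigma^2}{N^2}\Big)^N-1-\frac{\sigma^2}N=\frac{\sigma^4}{2N^2}+O(N^{-3}).
$$
As $w-1=-R/L$, it follows that
$$
e_2=\mu^{\otimes N}(R^2/L)=\frac{\sigma^4}{2N^2}+O(N^{-5/2}),\qquad\Delta_q=O(1/N).
$$
Theorem 1(3) gives the second claim.

The inequality $|w\log w-w+1-\frac12(w-1)^2|\le C|w-1|^3$ shows that this kernel has $\mathcal D_1=T_N/(4N^2)+O(N^{-5/2})$. The relative entropy of a law with respect to a product measure is smallest when that measure is the product of its marginals. Every admissible product kernel thus has at least this value of $\mathcal D_1$, and Theorem 1(1) gives the first claim. $\square$

## References

[1] Aida, S. (1998). Uniform positivity improving property, Sobolev inequalities, and spectral gaps. *J. Funct. Anal.* **158** 152–185.

[2] Ala-Luhtala, J., Whiteley, N., Heine, K. and Piché, R. (2016). An introduction to twisted particle filters and parameter estimation in non-linear state-space models. *IEEE Trans. Signal Process.* **64** 4875–4890.

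[3] Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180** 225–234.

[4] Bucklew, J. A., Ney, P. and Sadowsky, J. S. (1990). Monte Carlo simulation and large deviations theory for uniformly recurrent Markov chains. *J. Appl. Probab.* **27** 44–59.

[5] Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. Henri Poincaré Probab. Stat.* **47** 629–649.

[6] Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28** 1099–1135.

[7] Chiyonobu, T. and Kusuoka, S. (1988). The large deviation principle for hypermixing processes. *Probab. Theory Related Fields* **78** 627–649.

[8] Del Moral, P. (2004). *Feynman–Kac Formulae.* Springer, New York.

[9] Glimm, J. (1968). Boson fields with nonlinear self-interaction in two dimensions. *Comm. Math. Phys.* **8** 12–25.

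[10] Gordon, N. J., Salmond, D. J. and Smith, A. F. M. (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F* **140** 107–113.

[11] Guarniero, P., Johansen, A. M. and Lee, A. (2017). The iterated auxiliary particle filter. *J. Amer. Statist. Assoc.* **112** 1636–1647.

[12] Heng, J., Bishop, A. N., Deligiannidis, G. and Doucet, A. (2020). Controlled sequential Monte Carlo. *Ann. Statist.* **48** 2904–2929.

[13] Hino, M. (2000). Exponential decay of positivity preserving semigroups on $L^p$. *Osaka J. Math.* **37** 603–624.

[14] Huang, X., Kopfer, E., Monmarché, P. and Ren, P. (2025). Uniform hypercontractivity and log-Sobolev inequality and applications for non-equilibrium kinetic system. arXiv:2507.02518.

[15] Karjalainen, J., Lee, A., Singh, S. S. and Vihola, M. (2023). On the forgetting of particle filters. arXiv:2309.08517.

[16] Ning, N. (2026). Twisted block particle filters: a local particle-system change of measure for high-dimensional state-space models. arXiv:2611.28848.

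[17] Rached, Z., Alajaji, F. and Campbell, L. L. (2001). Rényi's divergence and entropy rates for finite alphabet Markov sources. *IEEE Trans. Inform. Theory* **47** 1553–1561.

[18] Wang, F.-Y. (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* **109** 417–424.

[19] Wang, Y. and Choi, M. C. H. (2023). Information divergences of Markov chains and their applications. arXiv:2312.04863.

[20] Whiteley, N. and Lee, A. (2014). Twisted particle filters. *Ann. Statist.* **42** 115–141.
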